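# Curvature First: A Short Proof of the Cubic Routing Geometry in Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard router that splits a continuous piecewise linear target between two least-squares experts has a degenerate optimum. Anonymous (2026) prove that its loss, gradient and curvature vanish to orders three, two and one in the boundary displacement, and deduce convergence rates for three optimizers. We give a short proof of this theorem, with the same hypotheses, constants and remainders. The loss is an elementary integral minus a quadratic form in a vector that vanishes to second order. The product rule therefore gives the curvature, and the gradient and loss follow by integration. The fitted experts are never estimated or differentiated. The same identity handles several boundaries and high-dimensional inputs. We also derive the three single-boundary rates, with a shorter argument for `Adam`.

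## 1 Introduction

The router of a sparse mixture-of-experts (MoE) model decides which expert sees each input. Moving a routing boundary thus changes the data on which the experts are fitted. Anonymous (2026) isolate this interaction in a piecewise linear regression model whose experts are refitted exactly after each move. Their main theorem describes the resulting loss $F$ as a function of the displacement $\delta$: it agrees with $c|\delta|^3/3$ to leading order, and so do its first two derivatives. Their single-boundary convergence results all rest on this theorem.

The cubic term is easy to find when the experts are frozen. The work lies in showing that refitting disturbs neither this term nor its derivatives. The original proof follows the fitted intercept and slope. It bounds them by elimination, obtains the gradient from an envelope argument, differentiates the normal equations to reach the curvature, and repeats these steps for the other sign of $\delta$. This leads to our question:

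*Can the routing geometry be obtained without following the fitted experts?*

**Starting from the curvature.** Asymptotic estimates can be integrated, so only the estimate for $F''$ needs a direct proof. The gain from refitting has the form $w^\top Hw$, where $w$ and $H$ are $C^2$ and $w(0)=w'(0)=0$. Each term of its second derivative contains either one factor $w$ or two factors $w'$, and is therefore $O(\delta^2)$. This is exactly the error the theorem allows.

**Contributions.**

- We prove the cubic geometry theorem in full by completing a square and applying the product rule (Theorem 1, Appendix A.1). One calculation covers both signs of $\delta$, and no auxiliary lemma is used.
- We recover the rates for gradient descent (`GD`), its signed square-root variant (`SqrtGD`) and `Adam` (Theorems 2–4). We also recover the geometry for coupled boundaries and high-dimensional inputs (Theorem 5, Remark 1).

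All of these statements are due to Anonymous (2026). Our contribution is the proofs.

## 2 Related Work

**Geometry of routing and threshold models.** The closest work is Anonymous (2026, Appendix A.1), which contains the only earlier proof of the full theorem that we know. We keep its split of the loss into a frozen-expert error and a refitting gain, and replace the subsequent analysis. The cubic behavior appeared earlier in threshold regression. Hidalgo et al. (2019) fit a kinked target without imposing continuity and obtain a cube-root rate for the estimated threshold. The coefficient $c/3$ already occurs in their limit law. That result concerns the estimator and does not give the derivative expansions needed here. Eliminating linear coefficients before differentiating in the remaining parameters is the variable projection idea of Golub & Pereyra (1973).

**Optimization near degenerate minima.** Signed powers of the gradient define the Powerball method (Yuan et al., 2016). Wilson et al. (2019) show that rescaled gradient descent converges geometrically on powers of the norm, where ordinary descent converges polynomially. Bai et al. (2026) study `Adam` with $\varepsilon=0$ on even monomials, using a recurrence for the momentum divided by a power of the iterate. We use that normalization with $\varepsilon>0$. Our arguments for `GD` and `SqrtGD` are the standard ones, also used by Anonymous (2026), and are included for completeness.

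## 3 Boundary Geometry and Convergence Rates

We fix the model in §3.1, state the single-boundary results in §3.2, and give the extensions in §3.3.

### 3.1 Setup and Notation

Inputs lie in $[x_-,x_+]$ and have probability density $p$. Fix an interior point $b^\star$ and affine functions $h_-^\star,h_+^\star$. The target $f^\star$ equals $h_-^\star$ for $x<b^\star$ and $h_+^\star$ for $x\ge b^\star$.

**Assumption 1** (Density). *The function $p$ is positive and $C^1$ on $[x_-,x_+]$.*

**Assumption 2** (Continuous kink). *For some $\alpha\ne0$, we have $h_+^\star(x)-h_-^\star(x)=\alpha(x-b^\star)$.*

**Boundary objective.** An expert fitted on an interval $I$ has loss

$$
E(I)=\min_{h\text{ affine}}\int_I(f^\star-h)^2p\,dx .
$$

A router with boundary $b^\star+\delta$ splits the inputs into two cells, with total loss

$$
F(\delta)=E([x_-,b^\star+\delta])+E([b^\star+\delta,x_+]).
$$

Throughout, $c=\alpha^2p(b^\star)>0$.

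### 3.2 Cubic Geometry and Its Consequences

**Theorem 1** (Cubic geometry). *Let Assumptions 1 and 2 hold. Near zero, $F$ is $C^2$ and strictly convex, but it is not strongly convex on any neighborhood of zero. As $\delta\to0$,*

$$
F(\delta)=\tfrac c3|\delta|^3+O(|\delta|^4),\tag{1}
$$

$$
F'(\delta)=c\,\delta|\delta|+O(|\delta|^3),\tag{2}
$$

$$
F''(\delta)=2c|\delta|+O(\delta^2).\tag{3}
$$

Appendix A.1 proves (3) and then integrates it.

**Gradient descent.** By (2), a gradient step has length of order $\delta^2$, so $1/|\delta|$ grows by a nearly constant amount per step.

**Theorem 2** (Polynomial rate of `GD`). *There is $R>0$ with the following property. If $0<|\delta_0|\le R$ and $0<\eta\le1/(3cR)$, the iterates $\delta_{t+1}=\delta_t-\eta F'(\delta_t)$ keep their sign, stay in $[-R,R]$, and obey*

$$
|\delta_t|\sim\frac1{\eta ct},\qquad F(\delta_t)\sim\frac{t^{-3}}{3\eta^3c^2}.
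$$

**Square-root gradients.** Taking a square root makes the step length of order $|\delta|$.

**Theorem 3** (Geometric rate of `SqrtGD`). *Suppose $r=1-\eta\sqrt c\in(0,1)$, and fix $q\in(r,1)$. For all sufficiently small $\delta_0\ne0$, the iterates*

$$
\delta_{t+1}=\delta_t-\eta\operatorname{sgn}(F'(\delta_t))\sqrt{|F'(\delta_t)|}
$$

*keep their sign and obey $|\delta_t|\le|\delta_0|q^t$. Moreover, there is $A>0$ with $|\delta_t|\sim Ar^t$ and $F(\delta_t)\sim\frac c3A^3r^{3t}$.*

**Adam.** With $g_t=F'(\delta_t)$ and $m_{-1}=v_{-1}=0$, the update of Kingma & Ba (2015) is

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$

$$
\delta_{t+1}=\delta_t-a_tm_t,\qquad
a_t=\frac{\eta}{(1-\beta_1^{t+1})\Big(\sqrt{v_t/(1-\beta_2^{t+1})}+\varepsilon\Big)}.
$$

**Theorem 4** (Polynomial rate of `Adam`). *Let $\eta,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$. For all sufficiently small $\delta_0\ne0$,*

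$$
|\delta_t|\sim\frac{\varepsilon}{\eta ct},\qquad F(\delta_t)\sim\frac{\varepsilon^3}{3\eta^3c^2}\,t^{-3}.
$$

Appendices A.2–A.4 prove these three rates.

### 3.3 Coupled Boundaries and Higher Dimensions

Now let $x_-=b_0^\star<\dots<b_N^\star=x_+$, and let $f^\star$ equal an affine function $h_j^\star$ on $[b_{j-1}^\star,b_j^\star]$. The router uses the boundaries $b_j=b_j^\star+\delta_j$ for $1\le j<N$, with $b_0=x_-$ and $b_N=x_+$. Its loss is $F_N(\boldsymbol\delta)=\sum_{j=1}^NE([b_{j-1},b_j])$.

**Assumption 3** (Separated kinks). *Assumption 1 holds. For $1\le j<N$, we have $h_{j+1}^\star(x)-h_j^\star(x)=\alpha_j(x-b_j^\star)$ with $\alpha_j\ne0$, and $|\delta_j|$ is less than a quarter of the shortest true segment length.*

**Theorem 5** (Geometry with several boundaries). *Under Assumption 3, $F_N$ is $C^1$. With $c_j=\alpha_j^2p(b_j^\star)$, as $\boldsymbol\delta\to0$,*

$$
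F_N(\boldsymbol\delta)=\sum_{j=1}^{N-1}\frac{c_j}3|\delta_j|^3+O(\|\boldsymbol\delta\|_2^4),\qquad
\nabla F_N(\boldsymbol\delta)=(c_j\delta_j|\delta_j|)_{j=1}^{N-1}+O(\|\boldsymbol\delta\|_2^3),
$$

*uniformly in the direction of $\boldsymbol\delta$.*

**Remark 1** (A fixed routing direction in $\mathbb R^d$). Let the input $(x,\zeta)$ lie in $[x_-,x_+]\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^{d-1}$ is compact with nonempty interior. Suppose its density $\varrho$ is positive and continuous there, with $\partial_x\varrho$ continuous. The router thresholds $x$, and the experts are affine in $(x,\zeta)$. Suppose the two affine target pieces agree on $\{b^\star\}\times\mathcal Z$ and their $x$-slopes differ by $\alpha\ne0$. Then Theorems 1–4 hold with $p(x)=\int_{\mathcal Z}\varrho(x,\zeta)\,d\zeta$.

Appendix B proves both extensions.

## 4 An Exactly Solvable Example

A constant density gives a check on the constants. Take $b^\star=0$, $x_-=-\ell$ and $\delta\ge0$. Evaluating identity (4) of Appendix A.1 gives

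$$
F(\delta)=\frac{c\delta^3}{3}-\frac{c\delta^4(\ell^2+\ell\delta+\delta^2/3)}{(\ell+\delta)^3}
=\frac{c\,\delta^3}{3(1+\delta/\ell)^3}.
$$

The remainders in (1), (2) and (3) are then asymptotic to $-c\delta^4/\ell$, $-4c\delta^3/\ell$ and $-12c\delta^2/\ell$. None of the three error orders can be improved.

## 5 Discussion and Limitations

**What the new proof removes.** The original proof occupies about five pages. The table lists what replaces each of its steps.

| Step in Anonymous (2026, Appendix A.1) | Replacement |
|---|---|
| 1. Decompose the loss by orthogonality | Kept, as a completed square |
| 2. Estimate the frozen-expert integral for each sign | Differentiate it twice |
| 3. Bound the fitted coefficients by elimination | Not needed |
| 4. Obtain the gradient by an envelope argument | Integrate the curvature |
| 5. Differentiate the normal equations and bound the coefficient derivatives | The product rule (5) |
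| 6. Repeat for $\delta<0$ | A sign $\sigma$ in one formula |

**Scope.** Like the original theorems, these results are local and assume hard routing, population gradients and exact refitting. We do not revisit the language-model experiments of Anonymous (2026), or their derivation of multi-boundary optimizer bounds from Theorem 5.

## 6 Conclusion

At a continuous kink, the moment vector of the misrouted data vanishes to second order, and the gain from refitting is quadratic in that vector. These two facts show that refitting changes the curvature by only $O(\delta^2)$. The cubic geometry follows by integration.

## A Proofs for a Single Boundary

### A.1 Proof of Theorem 1

*Proof.* Translate so that $b^\star=0$, and put $z(x)=(1,x)^\top$. Fix a sign $\sigma=\pm1$ and consider the side $\sigma\delta\ge0$. Let $I_\delta$ be the cell that has grown: $[x_-,\delta]$ if $\sigma=1$, and $[\delta,x_+]$ if $\sigma=-1$.

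**Step 1. Complete the square.** The target is affine on the other cell, so $F(\delta)=E(I_\delta)$. Subtracting an affine function from the target does not change $E$. Subtract $h_-^\star$ if $\sigma=1$, and $h_+^\star$ if $\sigma=-1$. What remains is $\sigma\alpha x$ between $0$ and $\delta$, and zero elsewhere on $I_\delta$. The squared error of a line $u^\top z$ against this remainder is $S-2u^\top w+u^\top Gu$, where, with $\int_0^\delta$ oriented,

$$
S(\delta)=\sigma\alpha^2\int_0^\delta x^2p\,dx,\qquad
w(\delta)=\alpha\int_0^\delta xz\,p\,dx,\qquad
G(\delta)=\int_{I_\delta}zz^\top p\,dx .
$$

The matrix $G$ is positive definite, including at $\delta=0$, because a nonzero affine function cannot vanish on an interval. Minimizing over $u$ gives

$$
F=S-w^\top Hw,\qquad H=G^{-1}.\tag{4}
$$

**Step 2. Differentiate twice.** The three integrands are $C^1$. Hence $S,w,G$ are $C^2$ up to and including $\delta=0$, and so is $H$ by Cramer's rule. Since $w'(\delta)=\alpha\delta z(\delta)p(\delta)=O(|\delta|)$, we have $w=O(\delta^2)$. The product rule gives

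$$
(w^\top Hw)''=2w'^\top Hw'+w^\top\big(2Hw''+4H'w'+H''w\big)=O(\delta^2).\tag{5}
$$

Also,

$$
S''(\delta)=\sigma\alpha^2\big(2\delta p(\delta)+\delta^2p'(\delta)\big)=2c|\delta|+O(\delta^2).
$$

Subtracting proves (3) on each side of zero.

**Step 3. Integrate.** At zero, $S$, $S'$ and $w$ vanish. By (4) and (3), the one-sided values of $F$, $F'$ and $F''$ at zero all vanish, so the two sides join to a $C^2$ function. Integrating (3) from zero gives (2), and integrating again gives (1). By (3), $F''(\delta)>0$ for small $\delta\ne0$, so $F'$ is strictly increasing and $F$ is strictly convex near zero. Finally, $F''(0)=0$ rules out strong convexity. ∎

### A.2 Proof of Theorem 2

We first fix notation for all three optimizers. Put $\sigma=\operatorname{sgn}\delta_0$, $e_t=\sigma\delta_t$ and $g(e)=\sigma F'(\sigma e)$. Then $e_0>0$, and $e_t$ follows the same update rule with $g$ in place of $F'$. For `Adam`, we also replace $m_t$ by $\sigma m_t$. By (2), $g(e)=ce^2+O(e^3)$ for $e\ge0$. Choose $R>0$ so that, for both signs, $g$ is continuous on $[0,R]$ and

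$$
0<g(e)\le2ce^2\qquad(0<e\le R).\tag{6}
$$

In each theorem the loss asymptotic follows from that of $e_t$ by (1). We also use a classical observation about positive sequences $e_t\to0$:

$$
e_{t+1}=e_t(1-k_te_t),\quad k_t\to k>0\qquad\Longrightarrow\qquad e_t\sim\frac1{kt}.\tag{7}
$$

Indeed, $1/e_{t+1}-1/e_t=k_t/(1-k_te_t)\to k$, and averaging these differences gives (7).

*Proof.* If $0<e_t\le R$, then (6) and $\eta\le1/(3cR)$ give $0<\eta g(e_t)\le2e_t/3$. Thus $e_t$ stays positive and decreases. Its limit is a zero of $g$, hence is $0$. Apply (7) with $k_t=\eta g(e_t)/e_t^2\to\eta c$. ∎

### A.3 Proof of Theorem 3

*Proof.* For $0<e_t\le R$, the update is $e_{t+1}=\Phi(e_t)e_t$, where

$$
\Phi(e)=1-\eta\sqrt{g(e)}/e=r+O(e).
$$

For small $e_0$ we have $r/2\le\Phi\le q$ on $(0,e_0]$, so $0<e_t\le e_0q^t$ by induction. Hence $\log(\Phi(e_t)/r)=O(q^t)$ is summable. It follows that $e_t/r^t=e_0\prod_{s<t}(\Phi(e_s)/r)$ has a limit $A\in(0,\infty)$. ∎

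### A.4 Proof of Theorem 4

*Proof.* Normalize the momentum as in Bai et al. (2026), by setting $\omega_t=m_t/e_t^2$. Then

$$
e_{t+1}=e_t(1-a_t\omega_te_t),\qquad
\omega_t=\beta_1\Big(\frac{e_{t-1}}{e_t}\Big)^2\omega_{t-1}+(1-\beta_1)\frac{g(e_t)}{e_t^2},\tag{8}
$$

where the term containing $\omega_{t-1}$ is absent at $t=0$. Note that $0<a_t\le\bar a:=\eta/((1-\beta_1)\varepsilon)$.

**Step 1. Keep the iterates positive.** As in Anonymous (2026), we bound the ratio of consecutive iterates from below. Fix $q\in(\sqrt{\beta_1},1)$, set $K=2c/(1-\beta_1/q^2)$, and take $e_0\le\min\{R,(1-q)/(\bar aK)\}$. We claim that for all $t$,

$$
0<\omega_t\le K,\qquad qe_t\le e_{t+1}<e_t .
$$

Suppose this holds at all earlier times, so that $0<e_t\le e_0$. By (6) and (8), $0<\omega_t\le\beta_1K/q^2+2c=K$. Therefore $0<a_t\omega_te_t\le\bar aKe_0\le1-q$, which completes the induction.

**Step 2. Pass to the limit.** If a bounded sequence satisfies $s_t=\beta s_{t-1}+(1-\beta)s+o(1)$ with $0\le\beta<1$, then $s_t\to s$. This holds because $D=\limsup|s_t-s|$ is finite and satisfies $D\le\beta D$.

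By Step 1, $e_t$ decreases to some $e_\infty\ge0$. The moments are bounded because $g$ is bounded on $[0,R]$, so $m_t\to g(e_\infty)$ and $v_t\to g(e_\infty)^2$. Thus

$$
0=\lim_{t\to\infty}(e_t-e_{t+1})=\frac{\eta\,g(e_\infty)}{g(e_\infty)+\varepsilon}.
$$

This forces $e_\infty=0$, and hence $a_t\to\eta/\varepsilon$. Since $\omega_t$ is bounded, (8) gives first $e_{t+1}/e_t\to1$ and then $\omega_t=\beta_1\omega_{t-1}+(1-\beta_1)c+o(1)$. So $\omega_t\to c$. Apply (7) with $k_t=a_t\omega_t\to\eta c/\varepsilon$. ∎

## B Proofs of the Extensions

### B.1 Proof of Theorem 5

*Proof.* For $1\le j<N$, define

$$
S_j(s)=\alpha_j^2\int_0^s y|y|\,p(b_j^\star+y)\,dy,\qquad
w_j(s)=\alpha_j\int_0^s y\,z(b_j^\star+y)\,p(b_j^\star+y)\,dy .
$$

On cell $j$, the difference $f^\star-h_j^\star$ is supported on at most two disjoint strips. There is one at the right end if $\delta_j>0$, and one at the left end if $\delta_{j-1}<0$. Its integral against $zp$ over the cell is therefore

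$$
W_j=w_j(\max\{\delta_j,0\})+w_{j-1}(\min\{\delta_{j-1},0\}),
$$

where terms with index $0$ or $N$ are omitted. The strip at boundary $j$ lies in exactly one cell, and the squared difference on it integrates against $p$ to $S_j(\delta_j)$. Completing the square in each cell gives

$$
F_N=\sum_{j=1}^{N-1}S_j(\delta_j)-\sum_{j=1}^NW_j^\top G_j^{-1}W_j,\qquad G_j=\int_{b_{j-1}}^{b_j}zz^\top p\,dx .
$$

Each $G_j$ is positive definite and $C^1$, so its inverse is $C^1$. Since $w_j(0)=0$ and $w_j'(s)=O(|s|)$, each $W_j$ is $C^1$, with $W_j=O(\|\boldsymbol\delta\|_2^2)$ and $\nabla W_j=O(\|\boldsymbol\delta\|_2)$. Thus $F_N$ is $C^1$, and by the product rule the second sum has gradient $O(\|\boldsymbol\delta\|_2^3)$.

Since $S_j'(s)=c_js|s|+O(|s|^3)$, the gradient expansion follows. Integrating it along the segment from $0$ to $\boldsymbol\delta$, with $F_N(0)=0$, gives the loss expansion. ∎

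### B.2 Proof of Remark 1

*Proof.* Translate so that $b^\star=0$. The affine function $h_+^\star-h_-^\star$ vanishes on a relatively open subset of the hyperplane $x=0$, so it equals $\alpha x$. Put $z=(1,x,\zeta^\top)^\top$. Step 1 of Appendix A.1 then gives (4), with $p$, $zp$ and $zz^\top p$ replaced by

$$
\int_{\mathcal Z}\varrho\,d\zeta,\qquad\int_{\mathcal Z}z\varrho\,d\zeta,\qquad\int_{\mathcal Z}zz^\top\varrho\,d\zeta .
$$

The matrix $G$ is positive definite because the cell contains an open set. The three displayed functions are $C^1$ in $x$, by differentiation under the integral over the compact set $\mathcal Z$. Steps 2 and 3 therefore apply unchanged and give Theorem 1. Appendices A.2–A.4 use only the conclusions of that theorem, so Theorems 2–4 follow. ∎
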